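# Local Sampling Recovers the Pooled Posterior in Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A primal-dual federated algorithm can replace each local minimization by the mean of a local Langevin sampler. We determine what such an algorithm computes when each node also calibrates its scalar proximal penalty. Suppose that the losses are smooth, that their lower curvature bounds have a positive sum, and that they have independent random orientations outside subspaces of dimension $k$. They are otherwise arbitrary.

We prove that the saddle point gives the log evidence of the pooled data with error $O(k+1)$, and the pooled posterior mean with squared error $O(k+1)$. The dependence on $k$ is sharp. The constants depend only on the condition number, and not on the dimension $d$, the number of nodes, or the distance between local optima. A correction built from local quantities gives the evidence itself with relative error $O(d^{-1/4})$ for fixed $k$. For non-convex losses, the federated objective reproduces the whole gradient field of the pooled local entropy with a large enough penalty. The saddle point is reached in logarithmically many rounds.

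## 1 Introduction

In federated learning (FL), several nodes fit one model without moving their data. The natural benchmark is the answer that pooling would give. For a Bayesian model this means the posterior mean, which is the best estimator under squared loss, and the evidence, which is used to compare models. Both are high-dimensional integrals involving all the local losses at once.

Anonymous (n.d.) modifies the primal-dual method FedPD (Zhang et al., 2020). Each node runs stochastic gradient Langevin dynamics (SGLD) on its augmented Lagrangian and reports the sample mean. This optimizes a min-max version of the local entropy of Chaudhari et al. (2019). Three questions remain open there.

First, what does the saddle point compute? The objective is tied to the global loss only by one-sided bounds from a Taylor approximation.

Second, does local sampling estimate better than local minimization? This is the motivation for the method, but it is not proved.

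Third, for non-convex losses, does the federated landscape agree with the local entropy of the pooled data?

We answer these questions for losses in generic relative position. We change the algorithm in one respect: the penalties become dual variables that equalize the nodes' total variances.

The resulting objective is the scalar form of expectation consistent inference (Opper & Winther, 2005), a relative of expectation propagation (Minka, 2001). Fletcher et al. (2016) relate it to ADMM and prove convergence for fixed penalties. Xu et al. (2014) use moment matching between distributed samplers, and Swaroop et al. (2025) connect federated ADMM with variational inference. Direct federated samplers have round bounds polynomial in the dimension under general heterogeneity, such as $O((d/\varepsilon^2)^{1/3})$ in Liang et al. (2026).

Physical arguments predict that expectation consistency is asymptotically exact in rotationally invariant models (Maillard et al., 2019). The closest rigorous results we know concern two factors, one quadratic and one a product measure, at high temperature and with errors $o(d)$ (Fan & Wu, 2021; Fan et al., 2022; Li et al., 2022). Finer estimates exist for a quadratic loss with a spherical prior (Liu & Yu, 2026). We allow any number of factors, none of which need be quadratic or separable.

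Our contributions are as follows.

- We bound the errors in the log evidence, the posterior mean and each node's Lipschitz statistics independently of the dimension and the number of nodes (Theorem 5.2).
- We identify the remaining order-one error, and so obtain the evidence with vanishing relative error (Theorem 5.3).
- We control the mean for all linear tilts at once, which covers the local entropy of non-convex losses (Theorem 5.4).

The proof rests on two observations. The pooled free energy at a fixed barycenter fluctuates by only $O(1)$. Its expectation is also within $O(1)$ of the logarithm of an averaged partition function with suitable dual variables.

We borrow several ideas. Improved concentration at a fixed barycenter is a principle of Subag (2018). Kac–Rice formulas were applied to such free energies by Fan et al. (2021). Our determinant correction is analogous to the loop correction of Aizenman et al. (1987). We make no privacy claim.

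## 2 Preliminaries

### 2.1 Augmented Lagrangian for Federated Learning

There are $N\ge2$ nodes. Node $i$ holds a loss $F_i\in C^2(\mathbb R^d)$, which includes the inverse temperature. For $h\in\mathbb R^d$ put

$$Z_h=\int e^{\langle h,x\rangle-\sum_iF_i(x)}dx,\qquad \pi_h(x)=Z_h^{-1}e^{\langle h,x\rangle-\sum_iF_i(x)}.$$

Thus $\pi_0$ is the pooled posterior and $Z_0$ is its evidence. Given the server's parameter $m$, node $i$ has the augmented Lagrangian and Gibbs measure

$$\mathcal L_i(x)=F_i(x)+\langle\lambda_i,x-m\rangle+\frac{\gamma_i}2|x-m|^2,\qquad P_i=\frac{e^{-\mathcal L_i}}{\mathcal Z_i(m,\lambda_i,\gamma_i)}.$$

**Assumption A1.** There are $\kappa\ge1$ and weights $a_i\in(0,3/4]$ with $\sum_ia_i=1$ and $a_iI\preceq\nabla^2F_i\preceq\kappa a_iI$.

This form is a normalization. Suppose only that $l_iI\preceq\nabla^2F_i\preceq L_iI$, with $l_i<L_i$ and $\sum l_i>0$, so that individual losses may be non-convex. Rescale $x$ so that $\sum l_i=1$. Put $S=\sum(L_i-l_i)$ and $a_i=\frac1{2N}+\frac{L_i-l_i}{2S}$. Adding $(a_i-l_i)|x|^2/2$ to $F_i$ preserves the pooled loss and gives A1 with $\kappa=1+2S$. It also preserves A2 below.

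For a subspace $W$, let $\mathbb G(W)$ be the group of rotations in $SO(d)$ that fix $W$ pointwise.

**Assumption A2.** $F_i(x)=f_i(O_ix)$, where the $f_i$ are deterministic and the $O_i$ are independent. Each $O_i$ is Haar distributed on $\mathbb G(W_i)$, with $\dim W_i\le k$.

The $f_i$ need not resemble one another. The subspaces carry shared structure, such as a common true parameter.

Throughout, $c,C,C_0,C_1$ are positive constants depending only on $\kappa$. A subscript $k$ or $K$ allows dependence on that parameter too. The Frobenius norm is $\|\cdot\|_F$.

### 2.2 Langevin Dynamics and Concentration

Langevin dynamics for a potential $V$ has stationary law $\mu\propto e^{-V}$. Suppose that $0\prec\rho I\preceq\nabla^2V\preceq\bar\rho I$. We use the Poincaré and Talagrand inequalities (Bakry et al., 2014):

$$\operatorname{Var}_\mu f\le\rho^{-1}\mathbb E_\mu|\nabla f|^2,\qquad \mathcal W_2^2(\nu,\mu)\le2\rho^{-1}\mathrm{KL}(\nu\|\mu).\tag{1}$$

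A 1-Lipschitz function has fourth central moment $O(\rho^{-2})$. Integration by parts gives $\mathbb E\nabla V=0$ and $\operatorname{Cov}(\nabla V,x)=I$. By the Cramér–Rao bound and (1), $\bar\rho^{-1}I\preceq\operatorname{Cov}(\mu)\preceq\rho^{-1}I$.

If $\varphi,\psi:\mathbb R^d\to\mathbb R^d$ are centered and 1-Lipschitz, then for every matrix $T$,

$$\operatorname{Var}_\mu\langle\varphi,T\psi\rangle\le4\rho^{-2}\|T\|_F^2.\tag{2}$$

Indeed, the gradient has norm at most $|T\psi|+|T^\top\varphi|$, and both fields have covariance at most $I/\rho$.

Next consider $\prod_i\mathbb G(E_i)$, with $\dim E_i\le d/2$ and $d\ge8$. Give it the Riemannian metric in which the curve $(U_ie^{sA_i})_i$ has speed $\|A\|=(\sum_i\|A_i\|_F^2)^{1/2}$. The Ricci curvature of $SO(n)$ is $(n-2)/4$. The Bakry–Émery criterion therefore gives, under Haar measure (Meckes, 2019, Chapter 5),

$$\operatorname{Var}f\le\frac Cd\mathbb E|\nabla f|^2,\qquad \mathbb Ee^{f-\mathbb Ef}\le e^{C\operatorname{Lip}(f)^2/d}.\tag{3}$$

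We also use the entropy inequality $\mathbb E_\nu f\le\mathrm{KL}(\nu\|\mu)+\log\mathbb E_\mu e^f$.

## 3 Problem Formulation

### 3.1 A Calibrated Min-Max Objective

Define

$$\log\widehat Z_h=\max_{m,\;v>0}\ \inf_{\lambda_i,\;\gamma_i>0}\Big\{\langle h,m\rangle+\sum_i\Big[\log\mathcal Z_i(m,\lambda_i,\gamma_i)+\frac d2\gamma_iv\Big]-\frac{(N-1)d}2\log(2\pi ev)\Big\}.\tag{4}$$

If we take $h=0$ and freeze $v$ and $\gamma_1=\dots=\gamma_N$, we recover the objective of Anonymous (n.d.), up to scaling and an additive constant. The stationarity conditions of (4) are

$$\mathbb E_{P_i}x=m,\qquad \mathbb E_{P_i}|x-m|^2=dv,\qquad \sum_i\gamma_i=\frac{N-1}v,\tag{5}$$

together with $h+\sum_i\lambda_i=0$. We call parameters satisfying (5) *calibrated at $m$*. We write $m_h$ for the maximizer in (4).

### 3.2 SGLD as a Local Oracle

A node needs only the mean and total variance of its own Gibbs measure, both of which SGLD estimates. We treat them as the output of an exact oracle. Write $v=e^t$ and $\gamma_i=\theta_i/v$.

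**Algorithm 1.** Start from any $m^0$, with $t=0$ and $\theta_i=1$. In each round:

1. The server broadcasts $(m,t)$.
2. Node $i$ sets $\gamma_i=\theta_ie^{-t}$ and solves $\mathbb E_{P_i}x=m$ by the local iteration $\lambda_i\leftarrow\lambda_i+\gamma_i(\mathbb E_{P_i}x-m)$.
3. It computes $v_i=\mathbb E_{P_i}|x-m|^2/d$ and sends $(\lambda_i,\gamma_iv_i)$. It updates $\theta_i\leftarrow\theta_i+\frac\eta2(v_ie^{-t}-1)$, clipped to $[1/(4\kappa),1]$.
4. The server updates $m\leftarrow m+\eta(h+\sum_i\lambda_i)$. It updates $t\leftarrow t+\frac\eta2(\sum_i\gamma_iv_i-N+1)$, clipped to $[-\log\kappa,0]$.

The iteration in step 2 has Jacobian $I-\gamma_i\operatorname{Cov}(P_i)$, so it contracts by a factor $1-c$. Each message contains $d+1$ numbers.

## 4 A Study on the Min-Max Objective

Let $\Gamma_i(m,\gamma)=-\min_\lambda\log\mathcal Z_i(m,\lambda,\gamma)$. The minimized function is smooth and strongly convex in $\lambda$, so $\Gamma_i$ is smooth. The minimizer is the unique $\lambda$ for which $P_i$ has mean $m$. Denote that measure by $P_i(m,\gamma)$, and put $u_i=\frac12\mathbb E_{P_i}|x-m|^2$. We drop the index in the next statement.

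**Theorem 4.1.** *Let $aI\preceq\nabla^2F\preceq bI$ with $a\ge0$, and let $\gamma>0$. Then*

$$\nabla_m\Gamma=-\lambda=\mathbb E_P\nabla F,\qquad\partial_\gamma\Gamma=u,\qquad\nabla_m^2\Gamma=\operatorname{Cov}(P)^{-1}-\gamma I.$$

*The second derivative in the direction $(\dot m,\dot\gamma)$ satisfies*

$$a|\dot m|^2-\frac{u\dot\gamma^2}{\gamma+a}\le\nabla^2\Gamma[\dot m,\dot\gamma]\le b|\dot m|^2-\frac{u\dot\gamma^2}{\gamma+b}.\tag{6}$$

*In particular, $\Gamma$ is concave in $\gamma$ and jointly convex in $(m,\log\gamma)$.*

*Proof.* The first derivatives follow from the envelope theorem and integration by parts. Put $Q=|x-m|^2/2$, $\rho=\gamma+a$ and $\bar\rho=\gamma+b$. We claim that $f=\langle p,x\rangle+qQ$ satisfies

$$\frac{|p|^2+uq^2}{\bar\rho}\le\operatorname{Var}_Pf\le\frac{|p|^2+uq^2}{\rho}.\tag{7}$$

We follow Cordero-Erausquin et al. (2004); see also Hargé (2008). As shown in the former paper, the functions $\langle\nabla\mathcal L,\nabla\phi\rangle-\operatorname{tr}\nabla^2\phi$, for smooth compactly supported $\phi$, are dense among centered functions in $L^2(P)$. Integration by parts then gives

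$$\operatorname{Var}f=\sup_\phi\mathbb E\big[2\langle\nabla f,\nabla\phi\rangle-\|\nabla^2\phi\|_F^2-\langle\nabla\phi,\nabla^2\mathcal L\,\nabla\phi\rangle\big].$$

Quadratic $\phi$ are also admissible, because $P$ has Gaussian tails.

Write $e=\mathbb E\nabla\phi$ and $s^2=\mathbb E|\nabla\phi-e|^2$. By (1), $\mathbb E\|\nabla^2\phi\|_F^2\ge\rho s^2$. The expectation is therefore at most

$$2\langle p,e\rangle-\rho|e|^2+2|q|\sqrt{2u}\,s-2\rho s^2.$$

Maximizing over $e$ and $s$ gives the upper bound in (7). For the lower bound, take $\phi=(\langle p,x\rangle+qQ/2)/\bar\rho$ and use $d\le2\bar\rho u$.

The second derivative of $-\log\mathcal Z$ in the direction $(\dot m,\dot\lambda,\dot\gamma)$ is $\mathbb E\ddot{\mathcal L}-\operatorname{Var}\dot{\mathcal L}$. Set $p=\gamma\dot m-\dot\lambda$ and maximize over $\dot\lambda$:

$$\nabla^2\Gamma[\dot m,\dot\gamma]=\max_p\big\{2\langle p,\dot m\rangle-\operatorname{Var}(\langle p,x\rangle-\dot\gamma Q)\big\}-\gamma|\dot m|^2.$$

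This gives the formula for $\nabla_m^2\Gamma$, and with (7) it gives (6). In the variables $(m,s)$ with $s=\log\gamma$, the second derivative lies between

$$a\Big(|\dot m|^2+\frac{\gamma u\dot s^2}{\gamma+a}\Big)\quad\text{and}\quad b\Big(|\dot m|^2+\frac{\gamma u\dot s^2}{\gamma+b}\Big).\tag{8}$$

This proves the joint convexity. □

Under A1 and for $\gamma\in[1/(4\kappa),\kappa]$, we have $cd\le u_i\le Cd$. Subtracting the lower bound in (6) from the Hessian leaves a positive semidefinite form with diagonal blocks $O(a_i)$ and $O(a_id)$. Hence

$$|\partial_\gamma\nabla_m\Gamma_i|\le Ca_i\sqrt d,\qquad|u_i+\gamma\,\partial_\gamma^2\Gamma_i|\le Ca_id.\tag{9}$$

Define $\widetilde B_i$ by $\langle\dot m,\widetilde B_i\dot m\rangle=\max_{\dot\gamma}\nabla^2\Gamma_i[\dot m,\dot\gamma]$. By (6), $a_iI\preceq\widetilde B_i\preceq\kappa a_iI$. After eliminating the $\lambda_i$, the expression in (4) becomes $\langle h,m\rangle-\mathcal H$, where

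$$\mathcal H(m,t,\theta)=\sum_i\Big[\Gamma_i(m,\theta_ie^{-t})-\frac d2\theta_i\Big]+\frac{(N-1)d}2\big(t+\log(2\pi e)\big).$$

**Theorem 4.2.** *Assume A1. For each $m$ there are unique calibrated parameters. They depend smoothly on $m$, each $\gamma_i(m)$ is $C/\sqrt d$-Lipschitz, and*

$$1-a_i\le\gamma_i\le\kappa,\qquad a_i\le1/v-\gamma_i\le\kappa a_i,\qquad1\le1/v\le\kappa.\tag{10}$$

*The function $\widehat\Gamma(m)=\min_t\sup_\theta\mathcal H$ satisfies $\nabla\widehat\Gamma=-\sum_i\lambda_i$ and $I\preceq\nabla^2\widehat\Gamma\preceq\kappa I$. Its Hessian differs from $\sum_i\widetilde B_i$ by a matrix of rank at most one.*

*Proof.* The covariance bounds give $r_j(\gamma_j):=d/(2u_j)-\gamma_j\in[a_j,\kappa a_j]$. The continuous map $\gamma\mapsto(\sum_{j\ne i}r_j(\gamma_j))_i$ thus preserves the box $\prod_i[1-a_i,\kappa(1-a_i)]$, and it has a fixed point by Brouwer's theorem. With $1/v=\sum_jr_j$, this point satisfies (5) and (10).

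By (6) and (8), $\mathcal H$ is strictly convex in $(m,t)$ and strictly concave in $\theta$. The last two conditions in (5) express stationarity in $(t,\theta)$. They therefore describe the unique saddle point in these variables. By (10), it lies in the clipping box of Algorithm 1.

Use the scaled coordinates $(m,\sqrt d\,t,\sqrt d\,\theta)$. On that box, (6) and (8) put the $(m,t)$ block of $\nabla^2\mathcal H$ between $cI$ and $CI$, and the $\theta$ block between $-CI$ and $-cI$. By (9), column $i$ of the mixed block has norm at most $Ca_i$, so that block has norm at most $C$. The implicit function theorem gives smoothness and the Lipschitz bound.

The gradient formula is the envelope theorem. Finally,

$$\nabla^2\widehat\Gamma[\dot m]=\min_{\dot t}\max_{\dot\theta}\nabla^2\mathcal H[\dot m,\dot t,\dot\theta].$$

Taking $\dot\theta=0$ and using (8) gives the lower bound. Taking $\dot t=0$ gives the form $\sum_i\widetilde B_i\preceq\kappa I$. Minimizing over the scalar $\dot t$ subtracts a nonnegative form of rank at most one. □

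Thus $h(m):=\nabla\widehat\Gamma(m)$ is a diffeomorphism of $\mathbb R^d$, with inverse $h\mapsto m_h$. At the saddle point,

$$\widehat Z_h=e^{\langle h,m_h\rangle}(2\pi v)^{-(N-1)d/2}\prod_i\mathcal Z_i,\qquad\nabla_h\log\widehat Z_h=m_h.\tag{11}$$

## 5 Convergence Analysis

### 5.1 Contraction to the Saddle Point

**Theorem 5.1.** *Under A1 there is a step size $\eta$, depending only on $\kappa$, such that after $r$ rounds of Algorithm 1,*

$$|m^r-m_h|\le Ce^{-cr}\big(|m^0-m_h|+\sqrt d\big).$$

*Proof.* In the scaled coordinates, the algorithm is projected gradient descent-ascent on $\mathcal H-\langle h,m\rangle$. By the block bounds above, its vector field is $c$-strongly monotone and $C$-Lipschitz. For $\eta=c/C^2$, each round contracts distances by $(1-c^2/C^2)^{1/2}$. At the saddle point $|1-\theta_i|\le\kappa a_i$ by (10), which bounds the initial distance. □

Since the map is a contraction, sampling errors that perturb each scaled update by at most $\delta$ add only $C\delta$ to this bound.

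### 5.2 Exactness of the Saddle Point

In this subsection we assume A1, A2 and $d\ge C_0(k+1)$. Local quantities are evaluated at the saddle point of (4).

**Theorem 5.2.** *For every $h\in\mathbb R^d$,*

$$\mathbb E\exp\big|\log Z_h-\log\widehat Z_h\big|\le e^{C(k+1)}.$$

*For every node $i$ and every deterministic 1-Lipschitz map $\varphi:\mathbb R^d\to\mathbb R^d$, the error*

$$\Delta_\varphi=\big|\mathbb E_{\pi_h}\varphi(O_ix)-\mathbb E_{P_i}\varphi(O_ix)\big|$$

*satisfies $\mathbb E\Delta_\varphi^2\le C(k+1)$ and $\mathbb P\big(\Delta_\varphi^2>C(k+1)\big)\le e^{-d}$. In particular, these bounds hold for $\Delta_{\rm id}=|\mathbb E_{\pi_h}x-m_h|$.*

*Proof.* See Appendix 7.5. □

The posterior has total variance of order $d$, so the relative squared error of the mean is $O((k+1)/d)$. The statement for general $\varphi$ says that a node can use its local samples in place of pooled samples for statistics expressed in its own coordinates $O_ix$.

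The remaining error in the evidence can be identified. Put

$$E_i=W_i+\mathbb Rm+\mathbb R\lambda_i,\qquad B_i=\operatorname{Cov}(P_i)^{-1}-\gamma_iI.\tag{12}$$

Let the $U_i$ be independent and Haar distributed on $\mathbb G(E_i)$. Put $\overline P_i(x)=\mathbb E_UP_i(U_ix)$, and let $g_m$ be the density of $\mathcal N(m,vI)$. Define

$$\mathcal C=\frac{\det(\sum_iB_i)^{-1/2}}{\mathbb E_U\det(\sum_iU_i^\top B_iU_i)^{-1/2}}\int\frac{\prod_i\overline P_i(x)}{g_m(x)^{N-1}}\,dx.$$

The density $\overline P_i$ is a function of at most $k+3$ variables: the projection onto $E_i$ and the distance to $E_i$. When the $W_i$ are known, this function and one covariance matrix per node determine $\mathcal C$ from the saddle point.

**Theorem 5.3.** *For Lebesgue-almost every $h$,*

$$\mathbb E\Big|\log\frac{Z_h}{\mathcal C\,\widehat Z_h}\Big|\le C_kd^{-1/4},\qquad\mathbb E\Big\|\operatorname{Cov}(\pi_h)^{-1}-\sum_iB_i\Big\|_F\le C_kd^{1/4}.$$

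*Proof.* See Appendix 7.5. □

The pooled precision matrix has Frobenius norm of order $\sqrt d$, so both relative errors vanish. The exceptional set arises because $\dim E_i$ can jump. For a prescribed $h$, the first bound holds with $\mathcal C$ evaluated at a uniformly random field within distance $1/d$ of $h$. Indeed, $\nabla_h\log(Z_h/\widehat Z_h)$ has norm $\Delta_{\rm id}$, which Theorem 5.2 controls.

**Theorem 5.4.** *With probability at least $1-e^{-d}$, simultaneously for all $h\in\mathbb R^d$,*

$$|\mathbb E_{\pi_h}x-m_h|^2\le C(k+1)\log(2+|m_h|).$$

*Proof.* See Appendix 7.5. □

This answers the third question. Let $\widetilde F_i$ be non-convex losses with bounded Hessians that satisfy A2. Their pooled local entropy is

$$\mathcal S(y)=\log\int e^{-\sum_i\widetilde F_i(x)-\gamma_0|x-y|^2/2}dx.$$

Take $\gamma_0$ larger than minus the sum of the lower curvature bounds. After the normalization of Section 2.1, the losses $\widetilde F_i+\gamma_0|x|^2/(2N)$ satisfy A1 and A2, and $\mathcal S(y)=\log Z_{\gamma_0y}-\gamma_0|y|^2/2$. Define $\widehat{\mathcal S}$ in the same way from $\widehat Z$. Then

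$$\nabla\mathcal S(y)-\nabla\widehat{\mathcal S}(y)=\gamma_0\big(\mathbb E_{\pi_{\gamma_0y}}x-m_{\gamma_0y}\big).$$

Theorem 5.4 bounds this difference everywhere. So every stationary point of the federated landscape is nearly stationary for the pooled one, however it was found.

## 6 Examples

### 6.1 Bayes-Optimal Estimation

Let node 1 hold a prior $e^{-F_1}$, and draw $x^\circ$ from it. The other nodes have design matrices $X_i$, independent of each other and of $x^\circ$, with $X_iO\overset{d}{=}X_i$ for all $O\in SO(d)$. Their labels are drawn independently given $X_ix^\circ$, and $F_i$ is the negative log-likelihood. Sample sizes, spectra and likelihoods may all differ.

Assume the curvature bounds of Section 2.1 with deterministic constants. Logistic regression with bounded $\|X_i\|_{\rm op}$ and a smooth strongly log-concave prior is one example.

Given $x^\circ$, the law of each $F_i$ with $i\ge2$ is invariant under $\mathbb G(\mathbb Rx^\circ)$. A common rotation of all losses does not change $\Delta_{\rm id}$ at $h=0$, so we may rotate node 1 too. Theorem 5.2 then applies conditionally, with $k=1$. The Bayes risk $\mathrm{MMSE}=\mathbb E|\mathbb E_{\pi_0}x-x^\circ|^2$ is at least $d/\kappa$, and

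$$\mathbb E|m_0-x^\circ|^2=\mathrm{MMSE}+\mathbb E\Delta_{\rm id}^2\le(1+C/d)\,\mathrm{MMSE}.$$

### 6.2 Sharpness

Let $\phi$ be the standard normal density on $\mathbb R$. Let $\chi\ne0$ be smooth, compactly supported in $(0,\infty)$, and orthogonal to $1,x,x^2$ in $L^2(\phi)$. For small $\varepsilon$, the density $p=\phi(1+\varepsilon\chi)$ has $-(\log p)''\in[3/4,5/4]$. Put

$$\mu=p^{\otimes k}\otimes\phi^{\otimes(d-k)},\qquad F_1=F_2=-\log\mu-|x|^2/4.$$

These losses satisfy A2, and A1 after a fixed rescaling. The saddle point for $h=0$ is $m=\lambda_i=0$, $v=1$, $\gamma_i=1/2$. Therefore

$$\log(Z_0/\widehat Z_0)=k\log\Big(1+\varepsilon^2\int\chi^2\phi\Big).$$

Each of the first $k$ coordinates of the pooled mean is a fixed positive multiple of $\int x\chi^2\phi>0$. Both bounds in Theorem 5.2 are thus of optimal order for $k\ge1$. The case $k=d$ shows that both errors can be of order $d$ without generic position.

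### 6.3 Minimization and Fixed Penalties

Now drop the restriction of the support to $(0,\infty)$, and choose $\chi$ with $\chi'(0)\ne0$. Take $f_1=-\log p^{\otimes d}-|x|^2/4$, $f_2=|x|^2/4$ and $k=0$. The pooled posterior is a rotation of $p^{\otimes d}$. Its mean is zero, while its mode, which is the target of FedPD, has squared norm of order $d$.

With a fixed common penalty $\gamma$, the saddle point minimizes $\sum_i\Gamma_i(\cdot,\gamma)$. This problem separates into identical one-dimensional problems, in which $|\Gamma_i'-F_i'|\le C/\sqrt\gamma$ by Theorem 4.1. For large fixed $\gamma$, its squared error is therefore also of order $d$.

## References

M. Aizenman, J. Lebowitz, and D. Ruelle. Some rigorous results on the Sherrington–Kirkpatrick spin glass model. *Comm. Math. Phys.*, 112, 1987.

Anonymous. A stochastic gradient Langevin dynamics algorithm for noise intrinsic federated learning. Manuscript, n.d.

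D. Bakry, I. Gentil, and M. Ledoux. *Analysis and Geometry of Markov Diffusion Operators*. Springer, 2014.

P. Chaudhari et al. Entropy-SGD: Biasing gradient descent into wide valleys. *J. Stat. Mech.*, 124018, 2019.

D. Cordero-Erausquin, M. Fradelizi, and B. Maurey. The (B) conjecture for the Gaussian measure of dilates of symmetric convex sets and related problems. *J. Funct. Anal.*, 214, 2004.

Z. Fan, Y. Li, and S. Sen. TAP equations for orthogonally invariant spin glasses at high temperature. arXiv:2202.09325, 2022.

Z. Fan, S. Mei, and A. Montanari. TAP free energy, spin glasses and variational inference. *Ann. Probab.*, 49, 2021.

Z. Fan and Y. Wu. The replica-symmetric free energy for Ising spin glasses with orthogonally invariant couplings. arXiv:2105.02797, 2021.

A. Fletcher, M. Sahraee-Ardakan, S. Rangan, and P. Schniter. Expectation consistent approximate inference: Generalizations and convergence. arXiv:1602.07795, 2016.

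G. Hargé. Reinforcement of an inequality due to Brascamp and Lieb. *J. Funct. Anal.*, 254, 2008.

Y. Li, Z. Fan, S. Sen, and Y. Wu. Random linear estimation with rotationally-invariant designs: Asymptotics at high temperature. arXiv:2212.10624, 2022.

J. Liang, L. Wang, G. Lin, and Q. Song. Breaking the $\sqrt d$ communication barrier in federated sampling with adaptive Hamiltonian Monte Carlo. arXiv:2611.11744, 2026.

J. Liu and Z. Yu. TAP accuracy below the fluctuation scale and universal posterior geometry in spherical linear models. arXiv:2609.20577, 2026.

A. Maillard et al. High-temperature expansions and message passing algorithms. arXiv:1906.08479, 2019.

E. Meckes. *The Random Matrix Theory of the Classical Compact Groups*. Cambridge University Press, 2019.

T. Minka. Expectation propagation for approximate Bayesian inference. *UAI*, 2001.

M. Opper and O. Winther. Expectation consistent approximate inference. *JMLR*, 6, 2005.

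E. Subag. Free energy landscapes in spherical spin glasses. arXiv:1804.10576, 2018.

S. Swaroop, M. E. Khan, and F. Doshi-Velez. Connecting federated ADMM to Bayes. arXiv:2501.17325, 2025.

M. Xu, B. Lakshminarayanan, Y. W. Teh, J. Zhu, and B. Zhang. Distributed Bayesian posterior sampling via moment sharing. *NeurIPS*, 2014.

X. Zhang, M. Hong, S. Dhople, W. Yin, and Y. Liu. FedPD: A federated learning framework with optimal rates and adaptivity to non-IID data. arXiv:2005.11418, 2020.

## 7 Appendix

### 7.1 Averaging over Rotations at a Fixed Center

Fix losses satisfying A1, a point $m$, and the parameters calibrated at $m$. Center the local measures by writing

$$\mu_i(x)=P_i(m+x)=e^{-G_i(x)-\gamma_i|x|^2/2}.$$

Here $G_i$ differs from $F_i(m+\cdot)$ by an affine function. Let $g=\mathcal N(0,vI)$ and $\psi_i=\log(\mu_i/g)$. By (5) and (10),

$$\mathbb E_{\mu_i}x=0,\quad\mathbb E_{\mu_i}|x|^2=dv,\quad\mathbb E_{\mu_i}\nabla G_i=0,\quad\|\nabla^2\psi_i\|_{\rm op}\le\kappa a_i.\tag{13}$$

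Fix any subspaces $E_i$ of dimension at most $K$, where $K\ge1$ and $d\ge C_1K$ with $C_1$ large. Let $U=(U_i)$ be Haar distributed on $\prod_i\mathbb G(E_i)$. Put $H_U(x)=\sum_iG_i(U_ix)$ and $\pi^U\propto e^{-H_U}$. Since $\sum_i\gamma_i=(N-1)/v$,

$$\mathcal R(U):=\int e^{\sum_i\psi_i(U_ix)}g(dx)=(2\pi v)^{(N-1)d/2}\int e^{-H_U(x)}dx.$$

By (11), $\mathcal R(I)=Z_{h(m)}/\widehat Z_{h(m)}$. For $\ell\in\mathbb R^d$ define

$$\Phi_i^\ell(x)=\mathbb E_Ue^{\psi_i(U_ix)+\langle\ell,U_ix\rangle},\qquad\Phi_i=\Phi_i^0.$$

When working with one node we drop its index. We put $n=d-\dim E$ and write $x=w+r\omega$, with $w\in E$, $r\ge0$ and $\omega$ a unit vector in $E^\perp$. Then $\Phi^\ell$ is a uniform average over $\omega$ and depends only on $(w,r)$. Let $\bar r=\mathbb E_gr$. By (1), $(n-1)v\le\bar r^2\le nv$.

**Lemma 7.1.** *Let $\rho=\gamma_i+a_i$. For all $p\in\mathbb R^d$ and $\rho'>0$,*

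$$\log\mathbb E_{\mu_i}e^{\langle p,x\rangle+(\rho-\rho')|x|^2/2}\le\frac{|p|^2}{2\rho'}+\frac{\rho dv}2\log\frac\rho{\rho'}.$$

*Proof.* Let $\Gamma^0$ be the function of Theorem 4.1 for the convex loss $G_i-a_i|x|^2/2$. At $(0,\rho)$ its value is $0$, its gradient in $m$ is $0$, and its derivative in $\log\gamma$ is $\rho dv/2$. Joint convexity gives $\Gamma^0(y,\rho')\ge\frac{\rho dv}2\log(\rho'/\rho)$ for every $y$.

Take $y$ to be the mean of $\mu_i$ tilted by the exponential in the statement. Completing the square shows that the left side equals $-\Gamma^0(y,\rho')+\langle p,y\rangle-\rho'|y|^2/2$. The last two terms sum to at most $|p|^2/(2\rho')$. □

**Lemma 7.2.** *There are functions $J_i\ge0$ and numbers $\epsilon_i\ge0$ such that, with $\bar J=\sum_i\epsilon_iJ_i$ and $c_*=1/(4\kappa)$,*

$$\log\Phi_i\le\epsilon_iJ_i+CKa_i,\qquad\mathbb E_ge^{(1+c_*)\bar J}\le e^{CK}.$$

*In particular, $\mathbb E\mathcal R=\mathbb E_g\prod_i\Phi_i\le e^{CK}$.*

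*Proof.* Fix a node and a point $(w,r)$ with $r>0$. Put $\tau=r^2/\bar r^2$, $g'=\mathcal N(w,\tau vI)$ and $j(\tau)=\tau-1-\log\tau$. Define

$$J=\mathrm{KL}(g'\|g)=\frac{|w|^2}{2v}+\frac d2j(\tau).$$

The function $\log\Phi+\frac{\kappa a}2(|w|^2+r^2)$ is convex in $(w,r)$, since it is the logarithm of an average of log-convex functions. Under $g'$, the two coordinates have mean $(w,r)$ and total variance at most $(K+1)\tau v$. Jensen's inequality gives

$$\log\Phi(w,r)\le\mathbb E_{g'}\log\Phi+CKa\tau.$$

Let $\chi$ be the exponent in Lemma 7.1, with $\rho'=\rho/\tau$ and $p=\rho'w$. It is invariant under $\mathbb G(E)$, so $\mathbb E_g[\Phi e^\chi]=\mathbb E_\mu e^\chi$. We have

$$\mathbb E_{g'}\chi=\rho'|w|^2+\frac{\rho-\rho'}2(|w|^2+\tau dv),\qquad\log\mathbb E_\mu e^\chi\le\frac{\rho'|w|^2}2+\frac{\rho dv}2\log\tau.$$

The entropy inequality now yields

$$\mathbb E_{g'}\log\Phi\le J+\log\mathbb E_\mu e^\chi-\mathbb E_{g'}\chi\le(1-\rho v)J.$$

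Since $\tau\le2+2j(\tau)\le2+4J/d$, the first claim holds with

$$\epsilon_i=1-(\gamma_i+a_i)v+CKa_i/d.$$

These numbers are nonnegative by (10). By (5), their sum is $1-v+CK/d\le1-2c_*$.

By convexity of the exponential, it remains to show that $\mathbb E_ge^{(1-c_*)J}\le e^{CK}$ for each node. Under $g$, the variables $w$ and $r$ are independent, and $w$ contributes at most $c_*^{-K/2}$. For $s=r^2/(nv)$, the chi-square Chernoff bound gives $\mathbb P(\frac n2j(s)>y)\le2e^{-y}$. Also $s\le\tau\le sn/(n-1)$, so

$$\frac d2j(\tau)\le\frac d2\Big(j(s)+\frac{s}{n-1}\Big)\le\Big(1+\frac{CK}d\Big)\frac n2j(s)+2.$$

For $C_1$ large, the radial part therefore contributes at most $C$. □

**Lemma 7.3.** *If $|\ell_i|\le Ca_i\sqrt d$ for all $i$, then $\mathbb E_g\prod_i\Phi_i^{\ell_i}\ge e^{-CK}$.*

*Proof.* By Jensen's inequality, it suffices to prove $\mathbb E_g\log\Phi^\ell\ge-CKa$ for one node.

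Let $X=w'+r'\omega'$ have law $\mu$. By data processing, the relative entropy of $\omega'$ with respect to the uniform law is at most $\mathrm{KL}(\mu\|g)=\mathbb E\psi(X)$. The entropy inequality on the sphere gives

$$\log\Phi^\ell(w,r)\ge\mathbb E\big[\psi(w+r\omega')-\psi(X)+\langle\ell,w+r\omega'\rangle\big].$$

Put $\delta=\bar r-r'$. Both $\bar r^2$ and $(\mathbb Er')^2$ equal $dv+O(K)$, and $r'$ is a 1-Lipschitz function of $X$. Hence $\|\delta\|_{L^4}\le C(1+K/\sqrt d)\le C\sqrt K$. For an independent $(w,r)$ drawn under $g$, it follows that $\mathbb E|w+r\omega'-X|^2\le CK$.

Expand $\psi$ at $X$, using the Hessian bound in (13), and average over $(w,r)$. Since $\mathbb EX=0$,

$$\mathbb E_g\log\Phi^\ell\ge\mathbb E\langle\nabla\psi(X)+\ell,Y\rangle-CKa,$$

where, with $X^\perp=r'\omega'$,

$$Y=\bar r\omega'-X=-w'+\frac\delta{\bar r}X^\perp+\frac{\delta^2}{\bar r}\omega'.$$

We have $\bar r\ge c\sqrt d$ and $\operatorname{Cov}(X)\preceq I$. Thus $|\mathbb EY|\le CK/\sqrt d$, and the term with $\ell$ is $O(Ka)$.

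Integration by parts and (13) give $\mathbb E\nabla\psi(X)=0$ and $\mathbb E\langle\nabla\psi(X),X\rangle=0$. By (1), $\operatorname{Cov}(\nabla\psi)\preceq Ca^2I$. We bound the three parts of $\mathbb E\langle\nabla\psi,Y\rangle$ in absolute value.

- Cauchy–Schwarz within $E$ gives $|\mathbb E\langle\nabla\psi,w'\rangle|\le CKa$.
- Consequently $\langle\nabla\psi,X^\perp\rangle$ has mean $O(Ka)$. Its variance is at most $Ca^2d$ by (2). The second part is thus at most $C\sqrt{K/d}\,(Ka+a\sqrt d)\le CKa$.
- The third part is at most $\bar r^{-1}\|\delta\|_{L^4}^2\|\nabla\psi\|_{L^2}\le CKa$. □

### 7.2 From Averages to Typical Rotations

For a random vector $\xi$, use the Orlicz norm

$$\|\xi\|_*=\inf\{s>0:\mathbb Ee^{d|\xi|^2/s^2}\le e^d\}.$$

If $\|\xi\|_*\le s$, then Jensen's inequality gives $\mathbb Ee^{p|\xi|^2}\le e^{ps^2}$ for $0\le p\le d/s^2$. Also $\|\xi\|_{L^4}\le2s$ and $\mathbb P(|\xi|^2>2s^2)\le e^{-d}$.

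For a Lipschitz function $T$ of $U$ with values in $\mathbb R^d$,

$$\|T-\mathbb ET\|_*\le C\operatorname{Lip}(T).\tag{14}$$

To see this, sum the variance bound in (3) over the $d$ coordinates. Then apply the subgaussian bound in (3) to the scalar function $|T-\mathbb ET|$.

Define

$$\Lambda_U(q)=\log\int e^{\sum_i\psi_i(U_ix)+\langle q,x\rangle}g(dx),\qquad M(U)=\min_q\Lambda_U(q).$$

Let $q(U)$ be the minimizer. The measure $\nu^U\propto e^{-H_U+\langle q(U),x\rangle}$ is centered. The covariance bounds give, for all $q$,

$$\frac{|q-q(U)|^2}{2\kappa}\le\Lambda_U(q)-M(U)\le\frac{|q-q(U)|^2}2.\tag{15}$$

**Lemma 7.4.** *The function $M$ is $C\sqrt d$-Lipschitz. For 1-Lipschitz $\varphi:\mathbb R^d\to\mathbb R^d$, the map $U\mapsto\mathbb E_{\nu^U}\varphi(U_ix)$ is $C$-Lipschitz.*

*Proof.* By the implicit function theorem, $q(U)$ is continuously differentiable. Differentiate along $(U_ie^{sA_i})_i$ at $s=0$. With $V_i=\nabla(G_i\circ U_i)$, we have $\dot H_U=\sum_i\langle V_i,A_ix\rangle$. This differs by a linear function of $x$ from

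$$S=\sum_i\langle V_i-\mathbb E_{\nu^U}V_i,\,A_ix\rangle.$$

Under the centered measure $\nu^U$, Cauchy–Schwarz and (1) give $|\mathbb ES|\le C\sqrt d\sum_ia_i\|A_i\|_F\le C\sqrt d\|A\|$. By (2), $\operatorname{Var}S\le C\|A\|^2$. The envelope theorem gives $\dot M=-\mathbb ES$, which proves the first claim.

The score $\zeta=\partial_s\log\nu^U$ is $-S$ plus an affine function. It is orthogonal to all affine functions, because the total mass and the mean stay fixed. Hence $\mathbb E\zeta^2\le\operatorname{Var}S$. For a smooth scalar 1-Lipschitz $\varphi$,

$$|\partial_s\mathbb E_{\nu^U}\varphi(U_ix)|\le\mathbb E|A_ix|+|\operatorname{Cov}(\varphi(U_ix),\zeta)|\le C\|A\|.$$

Mollification and testing against unit vectors give the general case. □

**Lemma 7.5.** *We have $\mathbb Ee^{2|\log\mathcal R|}\le e^{CK}$. For 1-Lipschitz $\varphi:\mathbb R^d\to\mathbb R^d$,*

$$\big\|\mathbb E_{\pi^U}\varphi(U_ix)-\mathbb E_{\mu_i}\varphi\big\|_*\le C\sqrt K.$$

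*Proof. Step 1: deterministic dual variables.* Put

$$\ell_i(U)=\mathbb E_{\nu^U}(\nabla G_i)(U_ix),\qquad\bar\ell_i=\mathbb E\ell_i(U).$$

Integration by parts gives $q(U)=\sum_iU_i^\top\ell_i(U)$. Since $\mathbb E_{\mu_i}\nabla G_i=0$,

$$|\ell_i(U)|\le\kappa a_i\big(\mathbb E_{\nu^U}|x|+\mathbb E_{\mu_i}|x|\big)\le Ca_i\sqrt d.$$

Lemma 7.4 and (14) give $\|\ell_i-\bar\ell_i\|_*\le Ca_i$. Therefore $\bar q(U)=\sum_iU_i^\top\bar\ell_i$ satisfies $\|q-\bar q\|_*\le C$.

*Step 2: the free energy.* By Lemma 7.3, independence and (15),

$$e^{-CK}\le\mathbb E_g\prod_i\Phi_i^{\bar\ell_i}=\mathbb Ee^{\Lambda_U(\bar q(U))}\le(\mathbb Ee^{2M})^{1/2}(\mathbb Ee^{|q-\bar q|^2})^{1/2}\le Ce^{\mathbb EM}.$$

The last inequality uses (3), Lemma 7.4 and Step 1. On the other hand, $M\le\Lambda_U(0)=\log\mathcal R$, and $\mathbb E\log\mathcal R\le CK$ by Lemma 7.2. So $|\mathbb EM|\le CK$. Now (15) at the origin gives $\mathbb E|q(U)|^2\le CK$, and hence $\mathbb E|\bar q|^2\le CK$.

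Let $\bar\ell_i^\perp$ be the component of $\bar\ell_i$ in $E_i^\perp$. By independence,

$$\mathbb E|\bar q|^2=|\mathbb E\bar q|^2+\sum_i|\bar\ell_i^\perp|^2.$$

The last sum bounds $\operatorname{Lip}(\bar q)^2$. Thus (14) gives $\|\bar q\|_*\le C\sqrt K$, and so $\|q\|_*\le C\sqrt K$. The first claim follows from

$$|\log\mathcal R|\le|\mathbb EM|+|M-\mathbb EM|+|q|^2/2.$$

*Step 3: local statistics.* Put $T(U)=\mathbb E_{\pi^U}\varphi(U_ix)$. The derivative of such an expectation along a linear tilt is a covariance. So (1) gives $|T-\mathbb E_{\nu^U}\varphi(U_ix)|\le|q|$. By Lemma 7.4 and (14), there is a deterministic vector $T_0$ with $\|T-T_0\|_*\le C\sqrt K$. It remains to locate $T_0$.

Let $\mathbb Q$ have density $\mathcal R/\mathbb E\mathcal R$ with respect to Haar measure. Its relative entropy is at most $\log(\mathbb E\mathcal R^2/(\mathbb E\mathcal R)^2)\le CK$. The entropy inequality gives

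$$\mathbb E_{\mathbb Q}|T-T_0|^2\le\frac{CK}d(CK+d)\le CK.$$

Draw $U\sim\mathbb Q$ and then $x\sim\pi^U$. Let $\tilde\mu_i$ be the law of $U_ix$, so that $\mathbb E_{\mathbb Q}T=\mathbb E_{\tilde\mu_i}\varphi$. The law of $x$ is $\tilde g=g\prod_j\Phi_j/\mathbb E\mathcal R\le e^{CK+\bar J}g$.

Compare the law of $(U_i,x)$ with $e^{\psi_i(U_ix)}g(dx)\,dU_i$, under which $U_ix\sim\mu_i$. The density ratio is $\prod_{j\ne i}\Phi_j(x)/\mathbb E\mathcal R$. Data processing and Lemma 7.2 give

$$\mathrm{KL}(\tilde\mu_i\|\mu_i)\le CK+\mathbb E_{\tilde g}\bar J\le CK+c_*^{-1}\log\mathbb E_{\tilde g}e^{c_*\bar J}\le CK.$$

By Talagrand's inequality, $|\mathbb E_{\tilde\mu_i}\varphi-\mathbb E_{\mu_i}\varphi|\le C\sqrt K$. Hence $|T_0-\mathbb E_{\mu_i}\varphi|\le C\sqrt K$. □

### 7.3 Moving the Center to the Saddle Point

Return to A2. For any $m$, evaluate the errors of Section 5.2 at the field $h(m)$, whose saddle point is $m$. They become functions of $(m,O)$, where $O=(O_i)$.

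Suppose that $S_i\in\mathbb G(W_i+\mathbb Rm)$. Replacing $O_i$ by $O_iS_i$ leaves $\Gamma_i(m,\cdot)$ unchanged, and hence also $v$ and all the $\gamma_j$. It replaces $\lambda_i$ by $S_i^\top\lambda_i$ and $\mu_i$ by $\mu_i\circ S_i$, and it conjugates $B_i$ and $\widetilde B_i$.

Now define $E_i$ by (12). Given $O$, let $U$ be Haar distributed on $\prod_i\mathbb G(E_i)$. Replacing $O$ by $OU=(O_iU_i)$ preserves $h(m)$ and the $E_i$. The errors of Theorem 5.2 at $(m,OU)$ are exactly those of Lemma 7.5, with $K=k+2$ and test map $y\mapsto\varphi(O_i(m+y))$.

**Lemma 7.6.** *For fixed $m$, the variable $OU$ has the same law as $O$. In particular,*

$$\|\Delta_\varphi(m,O)\|_*\le C\sqrt{k+1}.\tag{16}$$

*Proof.* Realize $O$ as $O'S$, where $O'$ has the law of $O$ and $S$ is independent and Haar distributed on $\prod_i\mathbb G(W_i+\mathbb Rm)$. Then $E_i(O)=S_i^\top E_i(O')$. We may therefore realize $U$ as $S^\top U'S$, where $U'$ is Haar distributed on $\prod_i\mathbb G(E_i(O'))$ given $O'$, and $(O',U')$ is independent of $S$.

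Then $OU=O'U'S$. Given $(O',U')$, the variable $U'S$ has the law of $S$, which proves the first claim. Lemma 7.5, applied conditionally on $O$, gives (16). □

The point $m_h$ depends on $O$, so (16) does not apply to it directly. A change of variables handles this dependence.

**Lemma 7.7.** *Let $X(m,O)\ge0$ be measurable, with $\mathbb E_UX(m,OU)^2\le b^2$ for all $(m,O)$. Then $\mathbb EX(m_h,O)\le Cb$ for almost every $h$. If $X$ is continuous in $m$, this holds for every $h$.*

*Proof.* Put $\mathsf J(m,O)=\det\nabla^2\widehat\Gamma(m)$. By Theorem 4.2, $\mathsf J(m,OU)$ is within a factor $\kappa$ of $\det\sum_iU_i^\top\widetilde B_iU_i$. The logarithm of the latter has directional derivative at most $C\sqrt d\sum_ia_i\|A_i\|_F$, so it is $C\sqrt d$-Lipschitz. By (3), $\mathbb E_U\mathsf J^2\le C(\mathbb E_U\mathsf J)^2$. Cauchy–Schwarz gives $\mathbb E_U[\mathsf JX]\le Cb\,\mathbb E_U\mathsf J$.

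Let $\vartheta\ge0$ be integrable on $\mathbb R^d$. Change variables from $h$ to $m$, and apply Lemma 7.6 at each $m$. Since $h(m)$ is unaffected by $U$,

$$\int\vartheta(h)\,\mathbb EX(m_h,O)\,dh=\int\mathbb E[\vartheta(h(m))\,\mathsf JX]\,dm\le Cb\int\mathbb E[\vartheta(h(m))\,\mathsf J]\,dm=Cb\int\vartheta(h)\,dh.$$

This proves the bound for almost every $h$. In the continuous case, approach any $h$ through fields where the bound holds and use Fatou's lemma. □

### 7.4 The Determinant Correction

We use the setting of Section 7.1. In this subsection write $F_i=G_i\circ U_i$. These losses satisfy A1 and A2 with $W_i=E_i$, and the symbols $\Gamma_i$, $P_i$, $\gamma_i(\cdot)$, $h(\cdot)$ and $\pi_h$ now refer to them. Their calibrated measures at the origin are $\mu_i\circ U_i$. Put

$$B_i=\operatorname{Cov}(\mu_i\circ U_i)^{-1}-\gamma_i(0)I,\qquad B=\sum_iB_i,\qquad D(U)=(\det B)^{-1/2}.$$

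**Lemma 7.8.** *We have*

$$\mathbb E\|\operatorname{Cov}(\pi^U)^{-1}-B\|_F^2\le C_K\sqrt d,\qquad\mathbb E\Big(\log\frac{\mathcal R}{\mathbb E\mathcal R}-\log\frac D{\mathbb ED}\Big)^2\le\frac{C_K}{\sqrt d}.$$

*Proof. Step 1: stability of regression matrices.* For a Gibbs measure $\mu$ whose potential has Hessian between $cI$ and $CI$, let

$$\mathsf B_i(\mu)=\operatorname{Cov}_\mu(\nabla F_i,x)\operatorname{Cov}(\mu)^{-1}.$$

This matrix has operator norm at most $Ca_i$. It is the Jacobian of $\mathbb E_\mu\nabla F_i$ with respect to the mean, as $\mu$ moves through its linear tilts. In particular, $\mathsf B_i(P_i(y,\gamma))=\nabla_m^2\Gamma_i(y,\gamma)$, which equals $B_i$ at $(0,\gamma_i(0))$.

Along a curve of such measures with score $\zeta$,

$$\dot{\mathsf B}_i=\mathbb E\big[\zeta\,(\nabla F_i-\mathbb E\nabla F_i-\mathsf B_i\tilde x)\,\tilde x^\top\big]\operatorname{Cov}(\mu)^{-1},\qquad\tilde x=x-\mathbb Ex.$$

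The field in parentheses is centered and $Ca_i$-Lipschitz. Testing against a matrix and using (2) gives $\|\dot{\mathsf B}_i\|_F\le Ca_i\|\zeta\|_{L^2}$.

Let $\nu_y$ be the linear tilt of $\pi^U$ with mean $y$. Along this family, $\|\zeta\|_{L^2}\le C|\dot y|$. Along $P_i(y,\gamma)$, the score is the centered version of $\langle p,x\rangle-\dot\gamma|x-y|^2/2$, where $p$ is determined by $\operatorname{Cov}(x,\zeta)=\dot y$. By (7), $\|\zeta\|_{L^2}\le C(|\dot y|+\sqrt d|\dot\gamma|)$.

*Step 2: comparing pooled and local regressions.* Let $y\sim\mathcal N(0,\sigma^2I)$ be independent of $U$, with $\sigma=d^{-1/4}$. Put $\bar\gamma=\mathbb E_y\gamma_i(y)$. Since $\gamma_i$ is $C/\sqrt d$-Lipschitz,

$$|\bar\gamma-\gamma_i(0)|\le C\sigma,\qquad\operatorname{Var}_y\gamma_i(y)\le C\sigma^2/d.$$

Define $e(y)=\mathbb E_{\nu_y}\nabla F_i-\nabla_m\Gamma_i(y,\bar\gamma)$. The measure $\pi_{h(y)}$ is a linear tilt of $\pi^U$ whose mean is at distance $\Delta_{\rm id}(y,U)$ from $y$. With $\varphi=\nabla G_i/(\kappa a_i)$, Step 1 and (9) give

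$$|e(y)|\le Ca_i\big(\Delta_{\rm id}(y,U)+\Delta_\varphi(y,U)+\sqrt d\,|\gamma_i(y)-\bar\gamma|\big).$$

By (16), applied to the present losses, $\mathbb E_U\mathbb E_y|e(y)|^2\le C_Ka_i^2$.

Gaussian integration by parts and Bessel's inequality give

$$\|\mathbb E_y\nabla e\|_F=\sigma^{-2}\|\mathbb E_y[e(y)y^\top]\|_F\le\sigma^{-1}(\mathbb E_y|e|^2)^{1/2}.$$

Also $\nabla e(y)=\mathsf B_i(\nu_y)-\mathsf B_i(P_i(y,\bar\gamma))$. By Step 1,

$$\big\|\mathbb E_y\nabla e-\big(\mathsf B_i(\pi^U)-B_i\big)\big\|_F\le Ca_i\big(\sigma\sqrt d+|\mathbb E_{\pi^U}x|\big).$$

Together with Lemma 7.5, these bounds show that

$$\mathcal E:=\sum_i\|\mathsf B_i(\pi^U)-B_i\|_F\quad\text{satisfies}\quad\mathbb E\mathcal E^2\le C_K\sqrt d.$$

Put $\Sigma=\operatorname{Cov}(\pi^U)$. Integration by parts gives $\sum_i\mathsf B_i(\pi^U)=\Sigma^{-1}$, and the first claim follows.

*Step 3: comparing gradients.* Along $(U_ie^{sA_i})_i$,

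$$\partial_s\log\mathcal R=-\sum_i\Big[\operatorname{tr}\big(A_i^\top\mathsf B_i(\pi^U)\Sigma\big)+\big\langle\mathbb E_{\pi^U}\nabla F_i,\,A_i\mathbb E_{\pi^U}x\big\rangle\Big],$$

$$\partial_s\log D=-\sum_i\operatorname{tr}(A_i^\top B_iB^{-1}).$$

Since $\Sigma,B^{-1}\preceq I$, we have $\|\Sigma-B^{-1}\|_F\le\mathcal E$. Hence

$$|\nabla_U\log(\mathcal R/D)|\le C\mathcal E+|\mathbb E_{\pi^U}x|\sum_i|\mathbb E_{\pi^U}\nabla F_i|.$$

By Lemma 7.5 and (13), both factors of the last term have $L^4$ norm at most $C\sqrt K$. The variance bound in (3) gives $\operatorname{Var}\log(\mathcal R/D)\le C_K/\sqrt d$.

*Step 4: the constant.* Write $\log(\mathcal R/D)=c_0+Y$ with $\mathbb EY=0$. We have $\mathbb ED^2\le C(\mathbb ED)^2$, as in Lemma 7.7, and $\mathbb E\mathcal R^2\le C_K(\mathbb E\mathcal R)^2$ by Lemma 7.5. Jensen's inequality under the weights $D$ and $\mathcal R$ gives

$$\frac{\mathbb E[DY]}{\mathbb ED}\le\log\frac{\mathbb E\mathcal R}{\mathbb ED}-c_0\le\frac{\mathbb E[\mathcal RY]}{\mathbb E\mathcal R}.$$

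Both ends have absolute value at most $C_K\|Y\|_{L^2}\le C_Kd^{-1/4}$. This proves the second claim. □

### 7.5 Proofs of the Main Theorems

*Proof of Theorem 5.2.* Apply Lemma 7.7 to $X=\exp|\log(Z_{h(m)}/\widehat Z_{h(m)})|$. This function is continuous in $m$, and Lemma 7.5 allows $b=e^{C(k+1)}$. This proves the first bound.

Next take $X=\exp(d\Delta_\varphi^2/(2s^2))$, where $s=C\sqrt{k+2}$ is the bound in Lemma 7.5. It is again continuous in $m$, and we may take $b=e^{d/2}$. Thus $\mathbb EX(m_h,O)\le Ce^{d/2}\le e^d$. Hence $\|\Delta_\varphi\|_*\le\sqrt2\,s$ at the saddle point, which gives the remaining bounds. □

*Proof of Theorem 5.3.* The integral in $\mathcal C$ equals $\mathbb E_U\mathcal R$, and the denominator of its first factor equals $\mathbb E_UD$. Both are unchanged when $O$ is replaced by $OU$. The two errors at $(m,OU)$ are therefore those of Lemma 7.8. Apply Lemma 7.7 to each. □

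*Proof of Theorem 5.4.* The function $m\mapsto\Delta_{\rm id}(m,O)=|\mathbb E_{\pi_{h(m)}}x-m|$ is $(\kappa+1)$-Lipschitz. Let $\mathcal M$ be a maximal 1-separated subset of $\mathbb R^d$. It has at most $(2j+1)^d$ points of norm at most $j$, so

$$\sum_{m\in\mathcal M}(2+|m|)^{-6d}\le\Big(\sum_{j\ge1}\frac{2j+1}{(j+1)^6}\Big)^d\le e^{-2d}.$$

Let $s=C\sqrt{k+1}$ be the bound in (16). Markov's inequality gives

$$\mathbb P\big(\Delta_{\rm id}(m,O)^2>6s^2\log(2+|m|)\big)\le e^d(2+|m|)^{-6d}.$$

By a union bound, with probability at least $1-e^{-d}$ none of these events occurs for $m\in\mathcal M$. The Lipschitz property extends the estimate to every $m$, with a larger constant. Taking $m=m_h$ completes the proof. □
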